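# The limits of sufficient dimension reduction when the dimension is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which directions of a $d$-dimensional central subspace can be recovered when $p/n\to\gamma>0$. Every joint law of the sufficient predictors and the response defines a canonical subspace, which we call the $\gamma$-central subspace. Except at no more than $d$ values of $\gamma$, it is exactly the recoverable part. One estimator, which rewards data piling within slices and penalizes entropy at rate $p/n$, recovers it for every regression. The estimator needs no linearity condition, no smoothness, and no knowledge of the link, the predictor distribution or $d$. Conversely, if the response is recorded to $o(n)$ digits, no estimator recovers any other direction, even when the link and the predictor distribution are known. Neither result requires normal predictors.

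**KEYWORDS**

central subspace, data piling, information bottleneck, information dimension

## 1 | INTRODUCTION

In the regression of a univariate response $Y$ on a predictor $X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\beta$ such that

$$Y\perp\!\!\!\perp X\mid\beta^TX. \tag{1}$$

The smallest column space of such a matrix is the central subspace (CS). Its estimators include sliced inverse regression (SIR) by Li (1991), sliced average variance estimation by Cook and Weisberg (1991) and principal support vector machines by Li, Artemiou, and Li (2011). They require no model for $Y$ given $\beta^TX$, but they assume that $\mathrm E(X\mid\beta^TX)$ is linear.

Randall, Artemiou, and Qiao (2020) based an SDR method on distance-weighted discrimination. Marron, Todd, and Ahn (2007) had designed that classifier to avoid data piling, the collapse of many projected observations onto one point. Randall et al. state that their estimator is consistent whenever $p<n$, and they suggest that piling, although harmful in classification, may be useful in SDR. This raises two questions that concern every method. For which regressions is a sample size proportional to $p$ enough? And can piling caused by the regression be separated from piling caused by the dimension?

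The known answers concern particular methods or models. Lin, Zhao, and Liu (2018) showed, under regularity conditions, that SIR is consistent if and only if $p/n\to0$. Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023) obtained worst-case rates over classes of regressions. For a known link and a design with independent entries, Barbier et al. (2019) found the Bayes risk when $d=1$, and Aubin et al. (2019) treated $d>1$ under a technical assumption. A nonrigorous calculation by Defilippis et al. (2026) suggests perfect recovery near $n=dp$ in additive models with large $d$. Troiani et al. (2024) studied which directions first-order algorithms can weakly recover.

In this paper we answer both questions for an arbitrary law of $(\beta^TX,Y)$. We construct a decreasing family of subspaces $\mathcal S_\gamma$ of the CS (Theorem 1). We give one estimator that recovers $\mathcal S_\gamma$ when $p/n\to\gamma$ (Theorem 3), and we prove that nothing else can be recovered (Theorem 4). The lower bound holds at each predictor distribution in a broad class, and not only at a least favorable one. In particular, there is a number $\gamma^*$ such that the CS can be estimated consistently if $\gamma<\gamma^*$ and cannot if $\gamma>\gamma^*$ (Theorem 5). Knowing the link or the predictor distribution does not change $\gamma^*$.

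Several ingredients come from elsewhere. Our criterion is the deterministic information bottleneck of Strouse and Schwab (2017), restricted to linear quantizers. Information criteria were used for SDR by Yin, Li, and Cook (2008) and Suzuki and Sugiyama (2013). The information dimension of Rényi (1959) was connected to compressed sensing by Wu and Verdú (2010), and Jalali and Poor (2017) gave a universal minimum-entropy decoder. The closest precursor of our Lemma 4 is due to Montanari and Zhou (2022). They showed that limiting $k$-dimensional projections of pure normal noise have information dimension at least $k(1-\gamma)$. Our lower bound combines the energy method of Kaufman (1968) with a truncated second moment, as in Reeves, Xu, and Zadik (2019).

Section 2 defines the target and the estimator. Section 3 proves consistency and Section 4 proves the lower bound. Section 5 gives examples, and a discussion follows.

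## 2 | PRINCIPAL INFORMATION BOTTLENECK

We observe $n$ independent copies of $(X,Y)$ satisfying (1), whose law may depend on $n$. The dimension $d$ is fixed, and a fixed bound $D\ge d$ is known. Put $Z=\beta^TX$. We assume the following throughout.

- **(A1)** $\mathrm EX=0$, $\Sigma=\mathrm{var}(X)$ is positive definite, $\beta^T\Sigma\beta=I_d$, and $\gamma_n=p/n\to\gamma\in(0,\infty)$.
- **(A2)** There is a constant $K$ such that $A^TX$ has a density bounded by $K$ whenever $A^T\Sigma A=I_k$ and $k\le2D$.
- **(A3)** The law of $(Z,Y)$ converges weakly to a law $F$.

Condition (A2) holds for log-concave laws and for multivariate $t$ laws with a fixed number of degrees of freedom above two. It also holds for invertible linear images of independent standardized variables with uniformly bounded densities (Rudelson & Vershynin, 2015). Condition (A3) allows a fixed regression to which predictors are added. It also allows a noise level that vanishes at any rate.

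Distances in $\mathbb R^p$ are measured in the inner product given by $\Sigma$. Our estimator is equivariant under linear transformations. In the analysis we therefore take

$$\Sigma=I_p,\qquad X=(Z^T,W^T)^T,\qquad \beta=(I_d,0)^T.$$

The letter $C$ denotes constants depending only on $K$ and $D$, and also on $\gamma$ if $\gamma>1$. Constants $c$ may depend on $F$ and other fixed quantities. Neither depends on $n$.

### 2.1 | Review of quantized entropy

We write $H$ for Shannon entropy, $I$ for mutual information and $\mathfrak h$ for differential entropy. Matrices to be quantized have at most $2D$ columns. For $A$ with $p$ rows and $N$ with $d$ rows, put

$$[A]=\lfloor A^TX\rfloor,\qquad [N]=\lfloor N^TZ\rfloor,\qquad v(A)=\tfrac12\log\det(I+A^TA),$$

with integer parts taken coordinatewise. A larger matrix gives a finer quantization. The number $v(A)$ depends only on $AA^T$, and the operator norm satisfies $\|A\|\le e^{v(A)}$. If $|Ax|\le c(|A'x|+|x|)$ for all $x$, then $v(A)\le v(A')+c'$.

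For a subspace $U\subset\mathbb R^d$, let $P_U$ be the orthogonal projection, $Q_U=I-P_U$, and $Z_U$ the coordinates of $P_UZ$ in an orthonormal basis of $U$. In any dimension $k$, let $w$ be the probability mass function on $\mathbb Z^k$, and $\rho$ the density on $\mathbb R^k$, proportional to $(1+|t|)^{-k-1}$.

The next lemma will be applied both to population and to empirical distributions.

**Lemma 1.** *(a) For a random vector $T$ of dimension at most $2D$, a random element $S$ and a measurable function $f$,*

$$H(\lfloor T\rfloor\mid S)\le C+C\,\mathrm E\log(1+|T-f(S)|).$$

*For (b) and (c), suppose that $\sup_{|a|\le1}\mathrm E\log(1+|a^TX|)\le C$.*

*(b) If $A'=AO+\Theta$ with $\|O\|\le1$ and $\|\Theta\|\le C$, then $H([A']\mid[A])\le C$. Hence $H([A']\mid S)\le H([A]\mid S)+C$ for every $S$. This applies in particular if $A'A'^T=AA^T$.*

*(c) $H([A])\le v(A)+C$.*

*(d) Suppose that all orthogonal projections of $Z$ have densities bounded by $C$. Then each value of $[N]$ has probability at most $Ce^{-v(N)}$. If also $\mathrm E|Z|^2\le C$, then $|H([N]\mid Z_U)-v(Q_UN)|\le C$.*

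*Proof.* For (a), bound the entropy of $\lfloor T\rfloor-\lfloor f(S)\rfloor$ by its cross-entropy with $w$. For (b), apply (a) with $f([A])=O^T[A]$.

For (c), part (b) lets us assume that the columns of $A$ are $s_ja_j$, where the $s_j$ are its singular values and the $a_j$ are unit vectors. Each $\lfloor a_j^TX\rfloor$ has entropy at most $C$. Given it, $\lfloor s_ja_j^TX\rfloor$ takes at most $s_j+2$ values.

For (d), let $a_j$ be the left singular vectors of $N$ whose singular values satisfy $s_j\ge1$. On a set where $[N]$ is constant, $a_j^TZ$ varies by at most $C/s_j$. This proves the first claim. For the second, (a) lets us assume that $N=Q_UN$, and (c) gives the upper bound. With $T=(s_ja_j^TZ)_j$ we have

$$H(\lfloor T\rfloor\mid Z_U)\ge\mathfrak h(T,Z_U)-\mathfrak h(Z_U)\ge\sum_j\log s_j-C,$$

and (b) gives the lower bound. ■

Density bounds and upper bounds on moments pass to weak limits, so the lemma applies to $Z$ under $F$.

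### 2.2 | The $\gamma$-central subspace

In this subsection entropies are computed under $F$. For a subspace $U\subset\mathbb R^d$, let $\kappa(U)$ be the infimum of those $a\ge0$ for which there is a finite $c$ with

$$H([N]\mid Y,Z_U)\ge(1-a)\,v(Q_UN)-c\qquad\text{for all }N\in\mathbb R^{d\times d}. \tag{2}$$

Then $0\le\kappa(U)\le1$ and $\kappa(\mathbb R^d)=0$. For $U\ne\mathbb R^d$, Lemma 1(d) gives

$$\kappa(U)=\limsup_{v(Q_UN)\to\infty}\frac{I([N];Y\mid Z_U)}{H([N]\mid Z_U)}.$$

Thus $\kappa(U)$ is the largest fraction of the fine digits of $Z$ that the response reveals once $Z_U$ is known. Sufficiency of $Z_U$ would make the numerator zero, so $\kappa(U)\le\gamma$ is a relaxed form of sufficiency. We use the following lemma to show that it is preserved by intersections.

**Lemma 2.** *For every $N$ and $U$ there is a $d\times d$ matrix $N_1=NO+\Theta$ with columns in $U$ such that $\|O\|\le1$, $\|\Theta\|\le1$ and $v(N)\le v(N_1)+v(Q_UN)$.*

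*Proof.* Write $G=I+NN^T$ in blocks according to $U\oplus U^\perp$. Put $G_{1\cdot2}=G_{11}-G_{12}G_{22}^{-1}G_{21}$ and $N_1=\mathrm{diag}(G_{1\cdot2}^{1/2},0)$. Then $N_1N_1^T\preceq G=(N,I)(N,I)^T$, so $N_1$ is $(N,I)$ times a contraction. The inequality follows from $\det G=\det G_{1\cdot2}\det G_{22}$. ■

**Theorem 1.** *For all subspaces $U$ and $U'$ we have $\kappa(U\cap U')\le\max\{\kappa(U),\kappa(U')\}$. Hence for every $\gamma>0$ there is a smallest subspace $U_\gamma$ with $\kappa(U_\gamma)\le\gamma$.*

*Proof.* We may assume that the maximum is below one. Take $a<1$ larger than it, and put $U_0=U\cap U'$. By Lemma 1(a), it is enough to verify (2) for $U_0$ when $N=Q_{U_0}N$. Let $N_1$ be given by Lemma 2. Both $[N_1]$ and $Z_{U_0}$ are functions of $Z_U$. Lemma 1(b) and the chain rule therefore give

$$
\begin{aligned}
H([N]\mid Y,Z_{U_0})&\ge H([N_1]\mid Y,Z_{U'})+H([N]\mid Y,Z_U)-C\\
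&\ge(1-a)\{v(Q_{U'}N_1)+v(Q_UN)\}-c.
\end{aligned}
$$

On $U$, the maps $Q_{U'}$ and $Q_{U_0}$ have the same kernel. Also $P_{U_0}N_1=P_{U_0}\Theta$. It follows that $|N_1x|\le|x|+c|Q_{U'}N_1x|$, and so $v(N_1)\le v(Q_{U'}N_1)+c$. Lemma 2 now gives (2).

The intersection of all $U$ with $\kappa(U)\le\gamma$ equals the intersection of finitely many of them, which proves the last claim. ■

We call $\mathcal S_\gamma=\beta U_\gamma$ the **$\gamma$-central subspace**. It does not depend on the basis of the CS. Indeed, replacing $Z$ by $G^TZ$, with $G$ invertible, replaces $U_\gamma$ by $G^{-1}U_\gamma$, because $Q_UG$ and $Q_{G^{-1}U}$ have the same kernel.

The spaces $U_\gamma$ decrease with $\gamma$ and equal $\{0\}$ for $\gamma\ge1$. We call $\gamma$ *regular* if $U_\gamma$ is constant near $\gamma$. At most $d$ positive values are not regular. Finally, put

$$\gamma^*=\inf_{U\ne\mathbb R^d}\kappa(U).$$

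Then $\mathcal S_\gamma$ is the whole CS for $\gamma<\gamma^*$ and a proper subspace of it for $\gamma>\gamma^*$.

### 2.3 | Sample estimation algorithm

Let $\mathrm E_n$, $\hat H$ and $\hat I$ refer to the empirical distribution. The principal information bottleneck (PIB) estimator is computed as follows.

1. Choose $h\to\infty$ with $\log h=o(\log n)$. Divide the ordered responses into $h$ slices of nearly equal size, breaking ties by index. Let $\tilde Y_i$ be the slice of observation $i$.
2. For a working dimension $k\le D$, let $\hat A_k$ be any maximizer over $\mathbb R^{p\times k}$ of
$$L(A)=\hat I([A];\tilde Y)-\frac pn\hat H([A])=(1-\gamma_n)\hat H([A])-\hat H([A]\mid\tilde Y).$$
3. Return the column space of $\hat A_k$.

The maximum, denoted by $L_k$, exists because $L$ takes finitely many values. We have $0=L_0\le L_1\le\dots\le L_D$. The criterion favors projections that are spread out overall but piled up within each slice. There is no bandwidth, since the scale of $A$ is part of the maximization.

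### 2.4 | Order determination

When $d$ is unknown, fix $\lambda>0$ and let $\hat k$ maximize $L_k-\lambda k$ over $0\le k\le D$. We will see that columns beyond the first $d$ increase the criterion by at most a constant depending on $K$ and $D$. A constant penalty is therefore enough.

## 3 | ASYMPTOTIC ANALYSIS OF PIB

In this section $\gamma<1$, except in Lemma 3, which holds for every $\gamma$. Fix a sequence $V=V_n$ with $\log h=o(V)$ and $V=o(\log n)$. We first show that Lemma 1(b) and (c) apply to the sample.

**Lemma 3.** *The event $\mathcal E=\{\sup_{|a|\le1}\mathrm E_n\log(1+|a^TX|)\le2+4\sqrt\gamma\}$ has probability tending to one.*

*Proof.* The function $\log(1+|t|)$ is 1-Lipschitz and vanishes at zero, and $\mathrm E|a^TX|\le1$. By symmetrization and contraction, the supremum has mean at most $1+4\sqrt{p/n}$. By the Efron–Stein inequality, its variance is at most $Cn^{-1}\mathrm E\log^2(1+|X|)=O(n^{-1}\log^2p)$. These inequalities can be found in Boucheron, Lugosi, and Massart (2013). ■

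The next lemma limits the piling that uninformative predictors can produce. They can remove at most a fraction $p/n$ of the entropy, even given the slice and a fine quantization of $Z$. Define

$$S=\big(\tilde Y,\ \lfloor e^VZ\rfloor\,1\{|Z|\le e^V\}\big),$$

which has $n^{o(1)}$ possible values. We will use the inequality

$$\log(1+e^Vx)\le2\log(1+x)\qquad\text{for }x\ge e^V. \tag{3}$$

**Lemma 4.** *With probability tending to one, every matrix $B$ with $p-d$ rows, at most $D$ columns and $v(B)\le V$ satisfies*

$$\hat H(\lfloor B^TW\rfloor\mid S)\ge(1-\gamma_n)v(B)-C.$$

*Proof.* We begin by counting sequences. Fix $S_1,\dots,S_n$, $k\le D$ and $\eta$. The number of $(t_1,\dots,t_n)\in(\mathbb Z^k)^n$ with

$$\hat H(t\mid S)\le\eta,\qquad \mathrm E_n\log(1+e^{-V}|t|)\le C \tag{4}$$

is at most $e^{n(\eta+C')}$. To see this, first choose the set of indices with $|t_i|>e^{2V}$, in at most $2^n$ ways. By (3), the product of $w(t_i)$ over this set is at least $e^{-Cn}$, so there are at most $e^{Cn}$ choices for these values. The remaining pairs $(t_i,S_i)$ lie in an alphabet of size $n^{o(1)}$, so they have $e^{o(n)}$ possible frequency tables. By the entropy bound for multinomial coefficients, each table compatible with (4) arises from at most $e^{n\eta}$ sequences.

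Next let $f$ be the density of $Z$. Since $\mathrm E\prod_i\{\rho(Z_i)/f(Z_i)\}\le1$, Markov's inequality and Lemma 3 show that $\prod_if(Z_i)\ge e^{-Cn}$ with probability tending to one. Condition on values of $(Z_i,Y_i)_{i\le n}$ with this property. This fixes the $S_i$. By (1), the $W_i$ remain independent, with the laws of $W$ given $Z=Z_i$. For a fixed matrix $B'$ of full column rank, (A2) gives

$$\Pr\{\lfloor B'^TW_i\rfloor=t_i\text{ for all }i\mid(Z_i,Y_i)_{i\le n}\}\le\prod_i\frac{K}{f(Z_i)\det(B'^TB')^{1/2}}\le\frac{e^{Cn}}{\det(B'^TB')^{n/2}}. \tag{5}$$

For each integer $r\ge1$, fix a 1-net of the ball of radius $r$ in $\mathbb R^{p-d}$ with at most $(3r)^p$ points. For integers $1\le r_1,\dots,r_k\le e^V+1$, consider the matrices $B'$ whose $j$th column belongs to the net for $r_j$ and which satisfy $\det(B'^TB')^{1/2}\ge4^{-D}\prod_jr_j$. Put $\eta=(1-\gamma_n)\sum_j\log r_j-C_1$. By the count and (5), the conditional probability that $t_i=\lfloor B'^TW_i\rfloor$ satisfies (4) for one of these matrices is at most

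$$\prod_j(3r_j)^p\cdot e^{n(\eta+C)}\prod_jr_j^{-n}\le e^{-n},$$

if $C_1=C_1(K,D)$ is large enough. There are $n^{o(1)}$ choices of $(k,r_1,\dots,r_k)$, and the second condition in (4) holds for all these matrices on $\mathcal E$. Hence, with probability tending to one, all of them satisfy

$$\hat H(\lfloor B'^TW\rfloor\mid S)>(1-\gamma_n)\sum_j\log r_j-C_1.$$

Finally, given $B$, multiply it on the right by an orthogonal matrix so that its columns are orthogonal, with lengths $s_j\le e^V$. Discard the columns with $s_j<2D$. If none remains, the claim is trivial. Otherwise replace each remaining column by a nearest point in the net for $r_j=\lceil s_j\rceil$, obtaining $B'$. The matrix $B'\mathrm{diag}(s_j^{-1})$ is within $1/2$ in norm of a matrix with orthonormal columns, so $B'$ satisfies the determinant condition. Moreover $\sum_j\log r_j\ge v(B)-C$. Lemma 1(b) transfers the bound from $B'$ to $B$. ■

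Write $A^TX=A_1^TZ+A_2^TW$, and define

$$M(A)=A_1(I+A_2^TA_2)^{-1/2},\qquad \Psi(M)=(1-\gamma_n)v(M)-\hat H([M]\mid\tilde Y).$$

Factoring the determinant gives $v(A)=v(M(A))+v(A_2)$.

For principal machines, unbiasedness follows because projecting a candidate onto the CS improves the objective. That argument needs the linearity condition. The next theorem is a substitute that holds in the sample and does not need it.

**Theorem 2.** *There is $C_0=C_0(K,D)$ such that, with probability tending to one, the following hold for all matrices with at most $D$ columns.*

*(a) If $L(A)\ge0$, then $v(A)\le c\log h$ and $L(A)\le\Psi(M(A))+C_0$.*

*(b) If $v(M)\le V$, then $\Psi(M)\le L_d+C_0$.*

*Proof.* We work on the events of Lemmas 3 and 4. The sets on which $[M]$ is constant are intersections of at most $2D$ half-spaces in $\mathbb R^d$. By the Vapnik–Chervonenkis inequality, with probability tending to one their empirical and true probabilities differ by at most $n^{-1/3}$, which is $o(e^{-V})$. Lemma 1(d) then gives

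$$\hat H([M])\ge v(M)-C\qquad\text{whenever }v(M)\le V. \tag{6}$$

Thus $\Psi(M)\le L(\beta M)+C$. By Lemma 1(b), replacing $M$ by the $d\times d$ matrix $(MM^T)^{1/2}$ changes $\Psi$ by at most $C$. This proves (b).

Now let $v(A)\le V$, $M=M(A)$ and $R=(I+A_2^TA_2)^{-1/2}$. Both $R$ and $A_2R$ are contractions, and $M^TZ=RA^TX-(A_2R)^TW$. Therefore $\hat H([M]\mid[A])\le C$. Since $\|M\|\le\|A_1\|\le e^V$, Lemma 1(a) and (3) also give

$$\hat H([M]\mid S)\le C,\qquad \hat H(\lfloor A_2^TW\rfloor\mid[A],S)\le C.$$

These three bounds, the chain rule and Lemma 4 yield

$$
\begin{aligned}
\hat H([A]\mid\tilde Y)&\ge\hat H([M]\mid\tilde Y)+\hat H([A]\mid[M],S)-C\\
&\ge\hat H([M]\mid\tilde Y)+\hat H(\lfloor A_2^TW\rfloor\mid S)-C\\
&\ge\hat H([M]\mid\tilde Y)+(1-\gamma_n)v(A_2)-C.
\end{aligned} \tag{7}
$$

Since $\hat H([A])\le v(M)+v(A_2)+C$, we obtain $L(A)\le\Psi(M)+C$.

It remains to bound $v(A)$. The argument for (7) also works without conditioning on $\tilde Y$. Together with (6), it gives $\hat H([A])\ge(1-\gamma_n)v(A)-C$ when $v(A)\le V$. If $v(A)>V$, choose an integer $j\ge1$ with $V-D\log2\le v(2^{-j}A)\le V$, and note that $[2^{-j}A]$ is a function of $[A]$. So for every $A$,

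$$\hat H([A])\ge(1-\gamma_n)\min\{v(A),V\}-C.$$

If $L(A)\ge0$, then $\gamma_n\hat H([A])\le\hat I([A];\tilde Y)\le\log h$. As $\log h=o(V)$, this forces $v(A)\le c\log h\le V$ for large $n$. ■

We can now prove that PIB recovers the $\gamma$-central subspace.

**Theorem 3.** *Assume (A1)–(A3) with $\gamma<1$. Let $\hat{\mathcal S}$ be the column space of $\hat A_k$, where either $d\le k\le D$ is fixed or $k=\hat k$.*

*(a) For every $u\in U_\gamma$, $\mathrm{dist}(\beta u,\hat{\mathcal S})\to0$ in probability.*

*(b) If $\lambda>2C_0$, then $\Pr(\dim U_\gamma\le\hat k\le d)\to1$.*

*In particular, suppose that $\gamma<\gamma^*$ and that $k=d$, or $k=\hat k$ with $\lambda>2C_0$. Then the distance between the orthogonal projections onto $\hat{\mathcal S}$ and onto the CS tends to zero in probability.*

*Proof.* Let $\bar Y_i$ be the smallest response in the slice of observation $i$. At most $2r/\delta$ of the slices contained in $[-r,r]$ have diameter above $\delta$. Since the responses are tight and $h\to\infty$, it follows that $\mathrm E_n\min(1,|Y-\bar Y|)\to0$ in probability. Hence the empirical law of $(Z_i,\bar Y_i)$ converges weakly to $F$ in probability.

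It is therefore enough to consider a deterministic sequence of samples for which this convergence, the event $\mathcal E$ and the conclusions of Theorem 2 hold. It is also enough to prove (a) along a further subsequence of any given subsequence.

Put $M_n=M(\hat A_k)$. By Theorem 2(a), $v(M_n)=o(V)$ and $\Psi(M_n)\ge L_d-c$. Write

$$M_nM_n^T=\sum_{l=1}^dm_{ln}^2e_{ln}e_{ln}^T$$

with orthonormal $e_{ln}$ and $m_{1n}\ge\dots\ge m_{dn}\ge0$. Pass to a subsequence along which $e_{ln}\to e_l$, the first $j$ of the $m_{ln}$ diverge, and the others stay bounded. Let $U=\mathrm{span}(e_1,\dots,e_j)$ and $M_n'=(m_{1n}e_{1n},\dots,m_{jn}e_{jn})$. By Lemma 1(b), there is a constant $c_1$ with

$$\Psi(M_n')\ge L_d-c_1. \tag{8}$$

We claim that $\kappa(U)\le\gamma$. Fix a $d\times(d-j)$ matrix $N$ with columns in $U^\perp$, and let $M_n''=(M_n',N)$. Since $(I+M_n'M_n'^T)^{-1}\to Q_U$,

$$v(M_n'')-v(M_n')=\tfrac12\log\det\{I+N^T(I+M_n'M_n'^T)^{-1}N\}\to v(N).$$

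In particular, Theorem 2(b) applies to $M_n''$ for large $n$. Comparing it with (8) and using the chain rule, we get

$$(1-\gamma)v(N)-\hat H([N]\mid[M_n'],\tilde Y)\le c_1+C_0+o(1). \tag{9}$$

The vector $\zeta_n=\sum_{l\le j}m_{ln}^{-1}\lfloor m_{ln}e_{ln}^TZ\rfloor e_{ln}$ is a function of $[M_n']$, and $|\zeta_n-P_UZ|\le o(1)(1+|Z|)$. The map $z\mapsto\lfloor N^Tz\rfloor$ is continuous $F$-almost everywhere. So the empirical law of $([N],\bar Y,\zeta_n)$ converges weakly to the law of $([N],Y,P_UZ)$ under $F$.

Relative entropy, and therefore mutual information, is lower semicontinuous under weak convergence (Dupuis & Ellis, 1997, Lemma 1.4.3). Also $\hat H([N])\le H([N])+C$ by Lemma 1(c) and (d). Consequently

$$\limsup_n\hat H([N]\mid[M_n'],\tilde Y)\le H([N]\mid Y,Z_U)+C.$$

With (9), this gives $H([N]\mid Y,Z_U)\ge(1-\gamma)v(N)-c$, where $c$ does not depend on $N$. By Lemma 1(a) and (b), this is (2) with $a=\gamma$. The claim follows, and hence $U_\gamma\subset U$.

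For $u\in U$, the singular value decomposition gives vectors $x_n\to0$ with $M_nx_n\to u$. Let $A_2$ and $R$ be the matrices associated with $\hat A_k$ in the proof of Theorem 2. The vector $\hat A_kRx_n\in\hat{\mathcal S}$ has blocks $M_nx_n$ and $A_2Rx_n$, and $|A_2Rx_n|\le|x_n|$. Its distance from $\beta u$ therefore tends to zero.

This proves (a), and with it the lower bound in (b). Theorem 2 gives $L_k\le L_d+2C_0$ for all $k\le D$, which proves the upper bound. The last statement follows because then $U_\gamma=\mathbb R^d$ and $\dim\hat{\mathcal S}\le d$. ■

## 4 | OPTIMALITY OF PIB

In this section we show that no other direction can be recovered, even by an estimator that knows everything except the coefficient matrix. Fix a version $\pi(\cdot\mid z)$ of the law of $Y$ given $Z=z$ under $F$. For $\varepsilon\le1/2$, let

$$\mathcal B_\varepsilon=\{b\in\mathbb R^{p\times d}:\|b-\beta\|\le\varepsilon\}.$$

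Under $\Pr_b$, the predictor has its given law and $Y$ is drawn from $\pi(\cdot\mid b^TX)$. Let $F_b$ be the law of $(b^TX,Y)$. The vector $b^TX$ has density at most $2^dK$ and second moment at most $4d$. Since $\pi$ is fixed, the laws $F_b$ form a tight family. We add two assumptions, in which TV is total variation distance.

- **(A4)** $\lim_{\varepsilon\to0}\limsup_n\sup_{b\in\mathcal B_\varepsilon}\mathrm{TV}(F_b,F)=0$.
- **(A5)** The recorded response $Y^*$ is a possibly random transformation of $Y$, depending on $n$, and $Y^*-Y\to0$ in probability uniformly in $b$. Given $b^TX=z$, it has a density $\pi_n(y\mid z)\le1$ with respect to a measure $\nu_n$ of total mass $e^{o(n)}$.

Condition (A4) involves only the law of $b^TX$. It holds if $Z$ has a fixed law and is independent of $W$, and it holds for the multivariate $t$ laws above. Under (A3) it holds for all log-concave predictors, because weak convergence of log-concave densities to a density implies convergence in total variation (Cule & Samworth, 2010).

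Condition (A5) holds, with counting measure, if $Y$ is rounded to a grid of $e^{o(n)}$ points that becomes dense in $\mathbb R$. If $Y$ has a bounded conditional density, truncation at $\pm e^{\sqrt n}$ is enough. Section 5.4 shows that the condition cannot be omitted.

We first show that $\kappa$ is continuous in total variation.

**Lemma 5.** *Let $F'$ and $F''$ be laws of $(Z,Y)$ with $\mathrm E|Z|^2\le4d$ and $\mathrm{TV}(F',F'')\le\eta<1$. Then, for all $N$ and $U$,*

$$H_{F'}([N]\mid Y,Z_U)\ge H_{F''}([N]\mid Y,Z_U)-C\eta\,v(Q_UN)-C.$$

*In particular, $|\kappa_{F'}(U)-\kappa_{F''}(U)|\le C\eta$.*

*Proof.* By Lemma 1(a) we may assume that $N=Q_UN$. Write $F'=(1-\eta)G_0+\eta G_1$ and $F''=(1-\eta)G_0+\eta G_2$ with probability measures $G_j$. Conditioning on the mixture label shows that the conditional entropies satisfy

$$H_{F'}\ge(1-\eta)H_{G_0},\qquad H_{F''}\le(1-\eta)H_{G_0}+\eta H_{G_2}+\log2.$$

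By Lemma 1(a), $H_{G_2}\le C\{1+v(N)+\mathrm E_{G_2}\log(1+|Z|)\}$. Finally, $\eta\mathrm E_{G_2}\log(1+|Z|)\le\mathrm E_{F''}\log(1+|Z|)\le C$. ■

Fix a proper subspace $U$ with $\kappa(U)<\gamma$. Choose $a<\gamma$ and $\eta>0$ with $\kappa(U)<a-2\eta$. Write $b^TX=(s,t)$ in orthonormal coordinates of $U$ and $U^\perp$, and let $k=\dim U^\perp$. Take $\varepsilon$ small. By (A4), Lemma 5 and the data processing inequality, for large $n$, all $b\in\mathcal B_\varepsilon$ and all $N\in\mathbb R^{k\times k}$,

$$H_b(\lfloor N^Tt\rfloor\mid Y^*,s)\ge(1-a+\eta)v(N)-c. \tag{10}$$

Define the reference densities

$$q(y\mid s)=\int\pi_n(y\mid s,t)\rho(t)\,dt,\qquad \mu(t\mid s,y)=\frac{\pi_n(y\mid s,t)\rho(t)}{q(y\mid s)}.$$

Since $(s,t)$ has a density, $q(Y^*\mid s)>0$ almost surely under every $\Pr_b$. Let $\mu_N(\cdot\mid s,y)$ be the mass function of $\lfloor N^Tt\rfloor$ under $\mu(\cdot\mid s,y)$. Let $\mathcal G$ be the set of sequences $(s_i,t_i,y_i)_{i\le n}$ for which all $q(y_i\mid s_i)$ are positive and

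$$\prod_i\mu_N(\lfloor N^Tt_i\rfloor\mid s_i,y_i)\le\exp\{-n(1-a)v(N)+cn\}\qquad\text{for all }N\in\mathbb Z^{k\times k}. \tag{11}$$

**Lemma 6.** *If the constant in (11) is large enough, then $\inf_{b\in\mathcal B_\varepsilon}\Pr_b(\mathcal G)\to1$.*

*Proof.* For fixed $N$, put

$$\xi=-\log\{\tfrac12\mu_N(\lfloor N^Tt\rfloor\mid s,Y^*)+\tfrac12w(\lfloor N^Tt\rfloor)\}\ge0.$$

Cross-entropy is at least entropy, so $\mathrm E_b\xi$ is at least the right side of (10). The term containing $w$ gives $\mathrm E_b\xi^2\le C(1+v(N))^2$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\Pr_b\{\mathrm E_n\xi\le\mathrm E_b\xi-\eta(1+v(N))\}\le e^{-n\eta^2/C}.$$

At most $(3e^{\theta n})^{k^2}$ integer matrices have $v(N)\le\theta n$. Since $-\log\mu_N\ge\xi-\log2$, a union bound proves (11) for all of them if $\theta>0$ is small enough.

For the remaining matrices, apply Lemma 1(d) to the density $\rho$. As $\pi_n\le1$, it gives $\mu_N(\cdot\mid s,y)\le Ce^{-v(N)}/q(y\mid s)$. It is thus enough to show that all $q(Y_i^*\mid s_i)$ exceed $e^{-a\theta n}$. The density of $(s,t)$ is bounded, and $1\le Cn^{k+1}\rho(t)$ for $|t|\le n$. Integrating first over $t$, we find

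$$\Pr_b\{q(Y^*\mid s)\le e^{-a\theta n},\ |b^TX|\le n\}\le Cn^{d+1}e^{-a\theta n}\nu_n(\mathbb R)=o(1/n).$$

Also $\Pr_b(|b^TX|>n)\le4d/n^2$. A union bound over the observations completes the proof. ■

**Theorem 4.** *Assume (A1)–(A5). Let $\kappa(U)<\gamma$, $u\notin U$ and $0<\varepsilon\le1/2$. There is $\delta>0$ such that every estimator $\tilde{\mathcal S}$, based on $(X_i,Y_i^*)_{i\le n}$ and taking values in subspaces of bounded dimension, satisfies*

$$\sup_{b\in\mathcal B_\varepsilon}\Pr_b\{\mathrm{dist}(bu,\tilde{\mathcal S})>\delta\}\to1.$$

*The estimator may depend on $\beta$, $\pi$ and the law of $X$.*

*Proof.* Decrease $\varepsilon$ so that Lemma 6 applies. Rescale $u$ and choose the basis of $U^\perp$ so that $Q_Uu$ is its first vector. Put $m=p-d$. Let $\Delta\in\mathbb R^{m\times k}$ have independent columns $\Delta_j$, uniform on the ball of radius $\varepsilon/\sqrt d$, and denote its law by $\Pi$. Writing $\beta^TX=(s,t^0)$, define $b\in\mathcal B_\varepsilon$ by

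$$b^TX=(s,t),\qquad t=t^0+\Delta^TW.$$

The last $m$ coordinates of $bu$ form the vector $\Delta_1$. Take a $\delta$-net of the ball of radius $2|u|$ in $\tilde{\mathcal S}$, with size bounded in $n$. If $\mathrm{dist}(bu,\tilde{\mathcal S})\le\delta$, one of its points is within $2\delta$ of $bu$. It is therefore enough to prove, for every estimator $\hat\Delta_1$, that $|\hat\Delta_1-\Delta_1|\le2\delta$ has probability tending to zero when $\Delta\sim\Pi$.

Let $\mathrm E_0$ be expectation for independent observations in which $X_i$ has its given law and, given $X_i$, the response $y_i$ has density $q(\cdot\mid s_i)$. This law does not depend on $\Delta$. The truncated likelihood ratio is

$$\Lambda_\Delta=1_{\mathcal E}\,1_{\mathcal G}\{(s_i,t_i,y_i)_i\}\prod_i\frac{\mu(t_i\mid s_i,y_i)}{\rho(t_i)}.$$

By Lemmas 3 and 6, the probability in question is at most

$$o(1)+\mathrm E_0\int1\{|\hat\Delta_1-\Delta_1|\le2\delta\}\Lambda_\Delta\,d\Pi(\Delta).$$

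By the Cauchy–Schwarz and triangle inequalities, the square of the second term is at most

$$\iint1\{|\Delta_1-\Delta_1'|\le4\delta\}\,\mathrm E_0(\Lambda_\Delta\Lambda_{\Delta'})\,d\Pi(\Delta)\,d\Pi(\Delta'). \tag{12}$$

Fix $\Delta$ and $\Delta'$, with corresponding variables $t$ and $t'$. The matrix $\Gamma=\Delta'-\Delta$ has full column rank almost surely, and $\|\Gamma\|\le1$. Put $N_0=(\Gamma^T\Gamma)^{-1/2}$, and round its entries to obtain an integer matrix $N$. Then $|v(N)-\log\det N_0|\le C$.

The vector $\omega=N_0(t'-t)$ is a standardized projection of $W$. Hence $(s,t,\omega)=A^TX$ for a matrix $A$ within $1/2$ in norm of one with orthonormal columns. By (A2), $(s,t,t')$ has density at most $C\det N_0$. Also $|N^T(t'-t)|\le C|\omega|$. On $\mathcal E$ we therefore have

$$\prod_i\frac1{\rho(t_i)\rho(t_i')}\le e^{Cn}\prod_i\rho(s_i)\,w(\lfloor N^Tt_i'\rfloor-\lfloor N^Tt_i\rfloor).$$

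It follows that $\mathrm E_0(\Lambda_\Delta\Lambda_{\Delta'})$ is at most $e^{Cn}(\det N_0)^n$ times

$$\int1_{\mathcal G}\{(s_i,t_i',y_i)_i\}\prod_i\Big\{\rho(s_i)q(y_i\mid s_i)\mu(t_i\mid s_i,y_i)\mu(t_i'\mid s_i,y_i)\,w(\lfloor N^Tt_i'\rfloor-\lfloor N^Tt_i\rfloor)\Big\},$$

where $s_i,t_i,t_i'$ are integrated against Lebesgue measure and $y_i$ against $\nu_n$.

Integrate first over $(t_i')_i$, splitting the integral according to the value of $(\lfloor N^Tt_i'\rfloor)_i$. Each cell that meets $\mathcal G$ has product $\mu$-measure bounded by the right side of (11), and the weights $\prod_iw$ sum to one over the cells. The remaining factors integrate to one. Hence

$$\mathrm E_0(\Lambda_\Delta\Lambda_{\Delta'})\le e^{cn}(\det N_0)^{an}=e^{cn}\prod_{j=1}^kr_j^{-an},$$

where $r_j\le1$ is the distance from the $j$th column of $\Gamma$ to the span of the preceding columns.

Given $\Delta$ and those preceding columns, the $j$th column of $\Gamma$ is uniform on a ball of radius $\varepsilon/\sqrt d$. The part of this ball where $r_j\le x$ lies in the product of a $(j-1)$-dimensional ball of the same radius and an $(m-j+1)$-dimensional ball of radius $x$. So the conditional probability that $r_j\le x$ is at most $e^{cn}x^{m-d}$ for $x\le1$. Since $(m-d-an)/n\to\gamma-a>0$, summing over dyadic intervals bounds the conditional expectation of $r_j^{-an}1\{r_j\le x\}$ by $e^{cn}x^{m-d-an}$.

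Apply this with $x=1$ for $j=k,\dots,2$, and with $x=4\delta$ for $j=1$. Then (12) is at most $e^{cn}(4\delta)^{m-d-an}$, where $c$ does not depend on $\delta$. This tends to zero for small enough $\delta$. ■

The next theorem states the upper and lower bounds for the same experiment.

**Theorem 5.** *Assume (A1)–(A5).*

*(a) Let $\gamma$ be regular and let $\varepsilon>0$ be small enough. For $u\in\mathbb R^d$, there is an estimator $\tilde{\mathcal S}$ of bounded dimension with*

$$\sup_{b\in\mathcal B_\varepsilon}\Pr_b\{\mathrm{dist}(bu,\tilde{\mathcal S})>\delta\}\to0\qquad\text{for every }\delta>0$$

*if and only if $u\in U_\gamma$. PIB has this property for every $u\in U_\gamma$.*

*(b) If $\gamma<\gamma^*$, then PIB, with $k=d$ or with $k=\hat k$ and $\lambda>2C_0$, estimates $\mathrm{span}(b)$ consistently, uniformly over some $\mathcal B_\varepsilon$. If $\gamma>\gamma^*$, no estimator does so over any $\mathcal B_\varepsilon$.*

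*Proof.* Regularity gives $\kappa(U_\gamma)<\gamma$, so necessity in (a) follows from Theorem 4.

For sufficiency we may assume that $\gamma<1$, since otherwise $U_\gamma=\{0\}$. Given $\eta>0$, choose $\varepsilon$ by (A4) so that eventually $\mathrm{TV}(F_b,F)\le\eta$ on $\mathcal B_\varepsilon$. Take any sequence $b_n\in\mathcal B_\varepsilon$. Every subsequence has a further subsequence along which $b_n^Tb_n$ converges to an invertible matrix and $F_{b_n}$ converges weakly to some $F'$. Then $\mathrm{TV}(F',F)\le\eta$, and $(b_n^TX,Y^*)$ also converges in law to $F'$. By Lemma 5 and regularity,

$$U_\gamma(F')\supset U_{\gamma+C\eta}(F)=U_\gamma(F)$$

if $\eta$ is small. Theorem 3, applied after normalizing $b_n$, now proves (a).

Every $\gamma<\gamma^*$ is regular, with $U_\gamma=\mathbb R^d$, so the same argument gives the first claim in (b). If $\gamma>\gamma^*$, some proper subspace has $\kappa(U)<\gamma$, and Theorem 4 applies. ■

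## 5 | EXAMPLES

In this section we compute $U_\gamma$ for several laws $F$.

### 5.1 | Noisy responses

If $I(Z;Y)<\infty$, then $\kappa(\{0\})=0$ and no direction is recoverable at any $\gamma>0$. This covers responses with finitely many values. It also covers $Y=g(Z)+\sigma\epsilon$ with normal $\epsilon$, fixed $\sigma>0$ and $\mathrm Eg(Z)^2<\infty$, and hence Models I–IV of Randall et al. (2020). For such models the condition $p<n$ does not give locally uniform consistency for any method.

Noise alone does not rule out recovery. Let $d=1$ and $Y=Z+\epsilon$, where $\epsilon$ is independent of $Z$ and has finite variance. Then $I(\epsilon;Y)=\mathfrak h(Y)-\mathfrak h(Z)<\infty$. By Lemma 1(a),

$$H(\lfloor mZ\rfloor\mid Y)=H(\lfloor m\epsilon\rfloor\mid Y)+O(1)=H(\lfloor m\epsilon\rfloor)+O(1).$$

Therefore $\gamma^*=1-\liminf_mH(\lfloor m\epsilon\rfloor)/\log m$, which is one minus the lower information dimension of the error. For errors with the Cantor distribution, $\gamma^*=1-\log2/\log3$.

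### 5.2 | Smooth links with censoring or contamination

**Proposition 1.** *Suppose that $Y=g(Z)$ on an event $\mathcal A$ of probability $\alpha>0$, which need not be observed, and that $I(Z;Y\mid\mathcal A^c)<\infty$ if $\alpha<1$. Let $g$ be continuously differentiable on an open set of probability one, with $\Pr\{\mathcal A,\ e^T\nabla g(Z)=0\}=0$ for every $e\ne0$. Then $U_\gamma=\mathbb R^d$ for $\gamma<\alpha/d$ and $U_\gamma=\{0\}$ for $\gamma\ge\alpha/d$.*

*Proof.* Fix $\eta>0$ and a unit vector $e$. Choose finitely many closed cubes with disjoint interiors on which $e^T\nabla g$ is continuous and nonzero. Choose them so that the events $\mathcal A\cap\{Z\in\text{cube}\}$ have positive probabilities with sum at least $\alpha-\eta$, and call these events good. The same cubes work for all unit vectors near $e$. By compactness, finitely many such families cover the unit sphere, so the constants below are uniform. Conditioning on which good event occurs, and on whether $\mathcal A$ occurs, changes entropies by at most $c$.

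To bound $\kappa(\{0\})$, Lemma 1(b) lets us take $N$ with columns $m_je_j$, where the $e_j$ are orthonormal and $1\le m_1\le\dots\le m_d$. Use the cubes for $e_1$. On each of them the map $z\mapsto(g(z),e_2^Tz,\dots,e_d^Tz)$ is injective, with Jacobian bounded away from zero. Given a good event, its image therefore has a bounded density and bounded support. Comparing with differential entropy as in Lemma 1(d), the conditional entropy of $[N]$ given $Y$ on this event is at least

$$\sum_{j\ge2}\log m_j-c\ge(1-1/d)v(N)-c.$$

On $\mathcal A^c$ it is at least $v(N)-c$. Averaging gives $\kappa(\{0\})\le\alpha/d+\eta$.

Now let $U$ be proper, let $e_1,\dots,e_k$ be an orthonormal basis of $U^\perp$, and put $N=m(e_1,\dots,e_k)$. Use the cubes for $e_1$. On a good event, the mean value theorem shows that $Y$, $Z_U$ and $(\lfloor me_j^TZ\rfloor)_{j\ge2}$ determine $e_1^TZ$ to within $c/m$. Hence $H([N]\mid Y,Z_U)\le(k-\alpha+\eta)\log m+c$. Letting $m\to\infty$ and then $\eta\to0$ gives $\kappa(U)\ge\alpha/k\ge\alpha/d$. ■

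The proposition applies with $\alpha=1$ to every real analytic $g$ that is not constant along any direction. So for $Y=g(Z)+\sigma_n\epsilon$, with $\sigma_n\to0$ at any rate, the critical sample size is $n=dp$. With vanishing noise, the threshold for $p/n$ is $1$ in Model I of Randall et al. (2020) and $1/2$ in their Models II–IV. If the response is censored to $\max\{g(Z),0\}$, the threshold becomes $\Pr\{g(Z)>0\}/d$.

### 5.3 | Recovery in stages

Let $Y=Z_J$, where $J$ is an unobserved label independent of $Z$ and $\Pr(J=j)=\alpha_j$. With $e_j$ the coordinate vectors, we claim that

$$U_\gamma=\mathrm{span}\{e_j:\alpha_j>\gamma\}.$$

Since $H(J)\le\log d$, Lemma 1(d) gives

$$H([N]\mid Y,Z_U)=\sum_j\alpha_jv(Q_{U+\mathbb Re_j}N)+O(1).$$

If $e_j\notin U$, taking $N=me_j$ shows that $\kappa(U)\ge\alpha_j$. So $U_\gamma$ contains the stated span.

Now let $U$ be that span, and let $G$ be the block of $I+NN^T$ on $U^\perp$. For $e_j\notin U$, the difference $v(Q_UN)-v(Q_{U+\mathbb Re_j}N)$ equals $-\frac12\log(G^{-1})_{jj}\ge0$. By Hadamard's inequality these differences sum to at most $v(Q_UN)$. Hence $\kappa(U)\le\gamma$, which proves the claim. When the $\alpha_j$ are distinct and positive, all $d$ possible transitions occur.

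### 5.4 | Responses with infinitely many digits

Let $X$ be standard normal and $d=1$. For $j\ge2$, let block $j$ consist of the binary digits of the fractional part of $Z$ in positions $(j-1)!+1,\dots,j!$. Reveal the blocks independently, with probabilities $1/\log(j+2)$, and let the real number $Y$ encode the revealed blocks and their positions. On average $o(l)$ of the first $l$ digits are revealed. The fractional part of $Z$ has a density bounded above and below, so $\kappa(\{0\})=0$.

Nevertheless, the unrounded responses determine $b$ whenever $n>p$. By the Borel–Cantelli lemma, infinitely many blocks are revealed in all $n$ observations. Let $\mathbf X$ be the design matrix, and suppose that $b'$ gives the same revealed digits as $b$. For each such block,

$$\mathbf X(b-b')=2^{-(j-1)!}k_j+O(2^{-j!}),\qquad k_j\in\mathbb Z^n,\quad|k_j|=O(2^{(j-1)!}).$$

A unit vector $x$ chosen uniformly from the orthogonal complement of the columns of $\mathbf X$ is uniform on the sphere. Almost surely, $|x^Tk|\ge c|k|^{-n-1}$ for all nonzero integer vectors $k$ and some $c>0$. Multiplying the display by $x^T$ forces $k_j=0$ for large $j$, and hence $b'=b$. So Theorem 4 is false without a restriction such as (A5).

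## 6 | DISCUSSION

When $p$ is proportional to $n$, the recoverable part of the CS depends only on the law of $(\beta^TX,Y)$ and on the limit of $p/n$. Data piling explains both sides of this statement. Uninformative predictors can remove at most a fraction $p/n$ of the entropy of a fine quantization. Further directions can be found as long as the response removes a larger fraction, given the directions already found. PIB compares these two fractions directly, which is why it needs no model for the link.

Several questions remain open. PIB is a combinatorial maximization, and we do not claim that it can be computed in polynomial time. The theorems give no rates of convergence, and the lower bound does not fully settle the nonregular values of $\gamma$. When $\mathcal S_\gamma$ is a proper subspace of the CS, PIB returns a space of bounded dimension that asymptotically contains it, but may contain other directions as well. Finally, (A2) excludes discrete predictors.
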